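# Failure Probabilities of Folding Networks with Limited Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A folding network with a small encoding dimension can approximate a continuous function on trees only outside an exceptional set. We ask how fast the probability of this set can decrease with the Lipschitz constant $L$ of the network's components. It decreases like a power of $L$, and we determine the optimal exponent up to a change of the encoding dimension $l$ by one. The exponent is superlinear in $l$ and depends on the data structure. For labels of dimension $m$ it is asymptotically $l^2/(4m)$ on sequences, a multiple of $l^{3/2}$ on lists of lists, and $\frac12\, l\log_k l$ on trees with fan-out $k\ge2$. For functions with fading memory, these rates hold uniformly in the input height.

## 1. Introduction

Folding networks process a tree by recursively compressing every subtree into a vector of fixed dimension $l$. Hammer [8] proved two contrasting results on the size of this vector. Dimension 2 suffices to approximate every measurable function in probability. In the maximum norm, the dimension has to grow exponentially with the height of the trees, by the Borsuk–Ulam theorem. Hence a network with a small encoding dimension must fail on some inputs. The construction in [8] makes these inputs rare by making its sigmoidal units steep.

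This suggests a question about the range between the two results: *if the steepness is limited, how much reliability does each further encoding neuron buy?* We show that with Lipschitz constant $L$ the best failure probability decreases with an exponent $\gamma_l$ satisfying

$$\alpha_l\le\gamma_l\le\alpha_{l+1}.$$

Here $\alpha_l$ is obtained by splitting $l$ numbers, given by the depths of the labels closest to the root, into two groups of nearly equal sum. Thus the encoding dimension needed for a prescribed exponent is known *to within one neuron*. The positive result holds for trees of *unlimited height*, although a large tree contains many nodes at which the encoding can break down. The negative result holds for *arbitrary* Lipschitz components, whatever their size or activation.

Approximation in probability has since been proved for cascade correlation [9] and graph neural networks [15], without rates of this kind. Uniform approximation of filters with fading memory [6] lets the state dimension grow with the accuracy. The closest work we know concerns a single feedforward bottleneck. Kvalheim and Sontag [11] show that autoencoders succeed outside a small set, and remark that a Lipschitz bound prevents this set from being too small. Other limits of Lipschitz dimension reduction appear in [3, 12]. The superlinear exponents found here come from the recursion, which amplifies each label a different number of times.

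## 2. The architecture

We use the architecture of [8] with labels in $Q=[0,1]^m$. A tree is either nil or $a(t_1,\dots,t_k)$, with $a\in Q$ and trees $t_j$. Nodes are addressed by words over $\{1,\dots,k\}$, called positions. The depth of a position is its length, so the root has depth 0. The set $s$ of positions of the nodes of a tree is its **structure**. A **class** $\mathcal S$ is a set of structures closed under taking subtrees. Throughout, $|\cdot|$ denotes the maximum norm of a vector or the size of a finite set.

A mapping $g:\mathbb R^{m+kl}\to\mathbb R^l$ and an initial context $\mathbf y\in\mathbb R^l$ induce

$$\tilde g_{\mathbf y}(\mathrm{nil})=\mathbf y,\qquad \tilde g_{\mathbf y}(a(t_1,\dots,t_k))=g(a,\tilde g_{\mathbf y}(t_1),\dots,\tilde g_{\mathbf y}(t_k)).$$

**Definition 1** *A **folding network** with **encoding dimension** $l$ is a mapping $h\circ\tilde g_{\mathbf y}$, where $g$ and $h:\mathbb R^l\to\mathbb R^n$ are feedforward networks. Its **gain** is at most $L$ if some set $X\ni\mathbf y$ satisfies $g(Q\times X^k)\subset X$, and $g$ and $h$ are $L$-Lipschitz on $Q\times X^k$ and $X$, respectively.*

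Let $f$ map the trees with structure in $\mathcal S$ to $\mathbb R^n$. We say that $f$ has **fading memory** if for every $\epsilon>0$ there are $T$ and $\delta>0$ with the following property: $|f(t)-f(t')|\le\epsilon$ whenever $t$ and $t'$ have the same positions of depth less than $T$ and their labels at these positions differ by at most $\delta$. On a class of limited height, every continuous function has fading memory.

Let $P_s$ be the distribution of a tree with structure $s$ and independent uniform labels. The **failure probability** of a network at accuracy $\epsilon$ is

$$\sup_{s\in\mathcal S}P_s\big(|f(t)-h\circ\tilde g_{\mathbf y}(t)|>\epsilon\big).$$

An upper bound on it is valid for every distribution of the structures. Let $\gamma_l$ be the supremum of all $\gamma$ such that, for every $f$ with fading memory and every $\epsilon>0$, networks with encoding dimension $l$ and gain at most $L$ reach failure probability $O(L^{-\gamma})$ as $L\to\infty$.

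A label at depth $d$ passes through $g$ exactly $d+1$ times and through $h$ once. We therefore assign the **order** $d+2$ to each of its $m$ coefficients.

**Definition 2** *Let $w_1\le w_2\le\dots\le w_{m|s|}$ be the orders of the coefficients in a structure $s$, and assume $m|s|>l$.*

- *$\alpha_l(s)$ is the least possible value of the larger sum when the list $w_2,\dots,w_{l+1}$ is split into two parts.*
- *$\beta_l(s)$ is the greatest possible value of the smaller sum when the list $w_2,\dots,w_{l+1},w_{l+1}$ is split into two parts.*

*The parts may be empty and need not be consecutive. If $m|s|\le l$, both numbers are $\infty$. Their minima over $s\in\mathcal S$ are denoted by $\alpha_l$ and $\beta_l$.*

With $\sigma=w_2+\dots+w_{l+1}$, comparing each part with half of the total gives

$$\frac\sigma2\le\alpha_l(s),\qquad \beta_l(s)\le\frac{\sigma+w_{l+1}}2\le\alpha_{l+1}(s).\tag{1}$$

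## 3. Approximation with limited gain

We use two facts about feedforward networks. Every continuous piecewise affine mapping with finitely many pieces is computed by a ReLU network [1]. Every $C^1$ mapping can be approximated together with its first derivatives, uniformly on a compact set, by networks with one standard sigmoidal hidden layer and linear outputs [10].

The construction draws on three known ideas. Repeated amplification makes an undecided signal exponentially unlikely, as in synchronizer circuits, where indecision cannot be removed altogether [13]. Generic linear mappings are injective on sparse vectors [4]. Random thresholds make the behaviour of a quantizer insensitive to its input [5].

**Theorem 3** *Let $\mathcal S$ be a class and $l\ge1$, with $\alpha_l<\infty$. Let $f$ have fading memory and let $\epsilon>0$. There is a constant $C$ such that for every $L\ge C$ some folding network with encoding dimension $l$ and gain at most $L$ satisfies*

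$$P_s\big(|f(t)-h\circ\tilde g_{\mathbf y}(t)|>\epsilon\big)\le C\,L^{-\alpha_l}\qquad\text{for all }s\in\mathcal S.$$

*The mappings $g$ and $h$ can be ReLU networks whose size does not depend on $L$. Alternatively, they can be networks with one sigmoidal hidden layer and linear outputs.*

**Proof:** Write $\alpha=\alpha_l$. Choose positive integers $T$ and $q$ such that $T$ and $\delta=1/q$ satisfy the fading memory condition for $\epsilon/2$.

Let $I$ be the set of pairs $i=(v,c)$, where $v$ is a position of depth less than $T$ and $1\le c\le m$. Put $N=|I|$. Denote the order of $i$ by $w(i)$, and the sum of the orders in $J\subset I$ by $w(J)$. Let $I_s$ consist of the pairs with $v\in s$. For $z\in\mathbb R^I$ put $J(z)=\{i\mid z_i\notin\mathbb Z\}$, and for $s\in\mathcal S$ define

$$K_s=\{z\mid z_i=-1\text{ for }i\notin I_s,\ \ z_i\in[0,q]\text{ for }i\in I_s,\ \ w(J(z))<\alpha\}.$$

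Such a vector describes the top of a tree whose labels, scaled by $q$, have been rounded except for a few undecided coefficients. Each $K_s$ is a finite union of closed faces of the integer grid. Only finitely many different sets $K_s$ occur, and they are pairwise disjoint. Let $K$ be their union together with all integer points of $[-1,q]^I$.

*In the first step we encode $K$ in $\mathbb R^l$ without loss.* Fix a nonempty $s$ and number the elements of $I_s$ as $1,\dots,r$ by increasing depth, so that $w(i)=w_i$. For $z,z'\in K_s$ we claim that

$$U=(J(z)\cup J(z'))\setminus\{1\}$$

has at most $l-1$ elements. Otherwise choose $i_1<\dots<i_l$ in $U$. Then $m|s|>l$ and $i_j\ge j+1$. Split $w_2,\dots,w_{l+1}$ by putting $w_{j+1}$ into the first part exactly if $i_j\in J(z)$. The two sums are at most $w(J(z))$ and $w(J(z'))$. Both are less than $\alpha\le\alpha_l(s)$, a contradiction.

Choose $b_1,\dots,b_r\in\mathbb R^l$ whose entries are algebraically independent over $\mathbb Q$. For any $U\subset\{2,\dots,r\}$ with $|U|\le l-1$, let $V_U$ be the span of the $b_i$ with $i\in U$. These $b_i$ together with $b_1$ are linearly independent. Moreover, $\sum c_ib_i\notin V_U$ for every nonzero integer vector $c$ supported on $\{2,\dots,r\}\setminus U$. In both cases the reason is that a maximal minor of the $|U|+1$ vectors is a nonzero integer polynomial in the entries.

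Let $\Delta>0$ be a lower bound for the distance of $\sum c_ib_i$ from $V_U$, over the finitely many such pairs $(U,c)$ with $|c|\le q$. Choose $\tau>0$ with $\tau q|b_1|<\Delta$ and put

$$A_sz=\tau z_1b_1+\sum_{i=2}^r z_ib_i.$$

Assume $A_sz=A_sz'$ with $z,z'\in K_s$, and take $U$ as in the claim. The restriction $c$ of $z-z'$ to $\{2,\dots,r\}\setminus U$ is an integer vector, and $\sum c_ib_i$ has distance less than $\Delta$ from $V_U$. Hence $c=0$, and linear independence gives $z=z'$. Thus $A_s$ is injective on $K_s$.

Translate the images of the different $K_s$ so that they are disjoint, and send the remaining points of $K$ to further distinct points. The resulting injection and its inverse are continuous piecewise affine mappings on compact polyhedra. Such a mapping extends to the whole space. To see this, triangulate a cube containing the polyhedron in its interior, so that the polyhedron is a subcomplex on whose simplices the mapping is affine. Assign 0 to all other vertices, interpolate, and use 0 outside the cube. We obtain bounded continuous piecewise affine mappings

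$$E:\mathbb R^I\to\mathbb R^l,\qquad D:\mathbb R^l\to\mathbb R^I,\qquad D(E(z))=z\quad\text{for }z\in K.$$

We also need an output mapping $F:\mathbb R^I\to\mathbb R^n$. At an integer point $z$ of $K_s$, let $F(z)$ be the value of $f$ on some tree whose top $T$ levels have the coefficients $z_i/q$, $i\in I_s$. At the other integer points of $[-1,q]^I$ put $F=0$. Interpolate on a triangulation which subdivides the grid cubes without new vertices, and clip the argument to $[-1,q]^I$.

*In the second step we define the network.* For $\mu\ge4$ consider the staircase

$$\rho_{\mu,\theta}(u)=-1+\sum_{j=-1}^{q-1}\min\{1,\max\{0,\mu(u-j-\theta)\}\}.$$

It takes values in $[-1,q]$ and is $\mu$-Lipschitz in $u$ and in $\theta$. Its value is an integer unless $u-\theta\in(j,j+1/\mu)$ for some integer $j$. For $\theta\in[0,3/4]$ it fixes the integers $-1,\dots,q$ and maps each interval between two consecutive ones into itself.

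Let $\lambda\ge8N^2$ and $\theta(a)=(1+a_1)/4$. Define $\Phi(a,z^1,\dots,z^k)\in[-1,q]^I$ by

$$\Phi_{(\mathrm{root},c)}=\rho_{\lambda^2,1/2}(qa_c),\qquad \Phi_{(jv,c)}=\rho_{\lambda,\theta(a)}\big(z^j_{(v,c)}\big).$$

So $\Phi$ rounds the new label and sharpens all stored ones, at a threshold which depends on the new label. Put

$$g_0(a,x_1,\dots,x_k)=\lambda^{-1}E\big(\Phi(a,D(\lambda x_1),\dots,D(\lambda x_k))\big),$$

$$h_0(x)=F(D(\lambda x)),\qquad \mathbf y=\lambda^{-1}E(-1,\dots,-1).$$

The mappings $g_0$ and $h_0$ are ReLU networks whose size does not depend on $\lambda$. The argument of $E$ is $O(\lambda^2)$-Lipschitz in $(a,x_1,\dots,x_k)$. Hence $g_0$ and $h_0$ are $C_0\lambda$-Lipschitz, with $C_0$ independent of $\lambda$.

Let $X=[-R,R]^l$ with $R=1+\sup|E|$. Choose $\eta\in(0,1]$ so small that $\zeta=\mathrm{Lip}(D)\lambda\eta$ satisfies

$$\zeta\le\lambda^{-T-1},\qquad \eta+\mathrm{Lip}(F)\zeta\le\epsilon/2.$$

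Let $g$ and $h$ be any $(C_0\lambda+1)$-Lipschitz mappings within $\eta$ of $g_0$ and $h_0$ on $Q\times X^k$ and $X$. We may take $g_0$ and $h_0$ themselves. We may also take sigmoidal networks, by smoothing $g_0$ and $h_0$ and applying [10] on these convex sets. Since $g(Q\times X^k)\subset X$, the gain is at most $C_0\lambda+1$.

Define $z(\mathrm{nil})=(-1,\dots,-1)$ and

$$z(a(t_1,\dots,t_k))=\Phi\big(a,D(\lambda\tilde g_{\mathbf y}(t_1)),\dots,D(\lambda\tilde g_{\mathbf y}(t_k))\big).$$

Then $|\lambda\tilde g_{\mathbf y}(t)-E(z(t))|\le\lambda\eta$ for every $t$. Call $t$ **overloaded** if $z(t)\notin K$. If $t$ is not overloaded, then

$$|D(\lambda\tilde g_{\mathbf y}(t))-z(t)|\le\zeta.\tag{2}$$

Call $t$ **sound** if none of its subtrees at depths $1,\dots,T-1$ is overloaded. Note that nil is never overloaded.

*In the third step we examine a sound tree $t$ with structure $s\in\mathcal S$.* Let $i=(v,c)\in I_s$ have depth $d$, and let $\xi$ be the corresponding label coefficient. For $0\le j\le d$ consider the subtree whose root lies $j$ levels above $v$. Let $u_j$ be the entry of its vector $z$ which belongs to $\xi$, and let $\theta_j$ be the threshold given by its root label. By (2),

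$$u_0=\rho_{\lambda^2,1/2}(q\xi),\qquad u_j=\rho_{\lambda,\theta_j-e_j}(u_{j-1}),\qquad u_d=z_i(t),$$

with $|e_j|\le\zeta\le1/4$. All thresholds $\theta_j-e_j$ lie in $[0,3/4]$. Therefore $z_i(t)$ lies in the same closed grid interval as $q\xi$. For $i\notin I_s$ the same recursion starts from $-1$ at an empty subtree, and gives $z_i(t)=-1$.

It follows that $F(z(t))$ is a convex combination of values within $\epsilon/2$ of $f(t)$. Together with (2) this shows

$$|f(t)-h\circ\tilde g_{\mathbf y}(t)|\le\epsilon\quad\text{if }t\text{ is sound and not overloaded.}\tag{3}$$

It also follows that a sound tree can be overloaded only if $w(J(z(t)))\ge\alpha$.

Assume $i\in J(z(t))$, and write $\langle u\rangle$ for the fractional part of $u$. Since the staircases fix integers, none of the $u_j$ is an integer. Hence

$$\langle q\xi\rangle=\tfrac12+\lambda^{-2}\langle u_0\rangle,\qquad \langle u_{j-1}\rangle=\theta_j-e_j+\lambda^{-1}\langle u_j\rangle.$$

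Substituting these equations into each other and using $\zeta\le\lambda^{-d-2}$ gives

$$\Big|\langle q\xi\rangle-\frac12-\sum_{j=1}^d\theta_j\lambda^{-j-1}\Big|\le2\lambda^{-w(i)}.$$

Let $W_i$ be the event that this inequality holds. It depends only on $\xi$ and the labels above $v$. Given those labels, it has probability at most $4\lambda^{-w(i)}$. For $J\subset I_s$, integrating over the coefficients by decreasing depth yields $P_s(\bigcap_{i\in J}W_i)\le4^{|J|}\lambda^{-w(J)}$. Summing over all $J$ with $w(J)\ge\alpha$, we get

$$P_s(t\text{ is sound and overloaded})\le5^N\lambda^{-\alpha}.\tag{4}$$

*In the last step we show that overloads do not accumulate.* After an overload, $D$ may return arbitrary vectors, which might in turn overload the ancestors. Take a nonempty structure and fix all labels except the root label $a$. This determines whether $t$ is sound, and it fixes the vectors $D(\lambda\tilde g_{\mathbf y}(t_j))$.

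The threshold $\theta(a)$ is uniform on $[1/4,1/2]$. So, whatever those vectors are, each entry $\Phi_{(jv,c)}$ is nonintegral with probability at most $4/\lambda$. For a root entry the probability is $\lambda^{-2}$. Since $K$ contains all integer points of $[-1,q]^I$, the conditional probability that $t$ is overloaded is at most $4N/\lambda$.

Let $p=\sup_{s\in\mathcal S}P_s(t\text{ is overloaded})$. Because $\mathcal S$ is closed under subtrees, a tree fails to be sound with probability at most $Np$. With (4),

$$p\le5^N\lambda^{-\alpha}+\frac{4N}{\lambda}\,Np\le5^N\lambda^{-\alpha}+\frac p2.$$

By (3), the failure probability is at most $(N+1)p\le2(N+1)5^N\lambda^{-\alpha}$. The choice $\lambda=(L-1)/C_0$ completes the proof. □

If $\alpha_l=\infty$, every tree has at most $l$ label coefficients. In the above construction a sound tree is then never overloaded. By induction all trees are sound, and (3) gives approximation in the maximum norm.

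## 4. Limits of the approximation

The argument in [8] finds two distant inputs with the same code on a sphere. To bound a probability well, we need such a pair in a much thinner set, and the set has to be especially thin in the directions of deep labels. We use a weighted form of the van Kampen–Flores theorem [14]. It is derived by the constraint method of Gromov [7] and Blagojević, Frick and Ziegler [2] from the Borsuk–Ulam theorem, which says that every continuous mapping $S^n\to\mathbb R^n$ identifies two antipodal points.

Let $f_l(t)\in\mathbb R^{l+1}$ list the first $l+1$ label coefficients of $t$ in breadth-first order, padded with zeros if necessary. This function has fading memory on every class.

**Theorem 4** *Let $s$ be a structure with $m|s|>l$, and let $L\ge1$. Every folding network with encoding dimension $l$ and gain at most $L$ satisfies*

$$P_s\big(|f_l(t)-h\circ\tilde g_{\mathbf y}(t)|>1/20\big)\ge500^{-(l+2)}\,L^{-\beta_l(s)}.$$

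*The same holds for arbitrary mappings $g$ and $h$ with this gain.*

**Proof:** Put $n=l+1$ and $\beta=\beta_l(s)$. By Fubini's theorem we may fix all coefficients except the first $n$, which form a vector $x\in[0,1]^n$. Let $G(x)\in\mathbb R^l$ be the code of the tree and $H=h\circ G$. Induction over the tree gives

$$|H(x)-H(x')|\le\|x-x'\|,\qquad\text{where }\ \|x\|=\max_iL^{w_i}|x_i|\ge|x|.\tag{5}$$

We have to bound the volume of $B=\{x\in[0,1]^n\mid |H(x)-x|>1/20\}$ from below.

*First we construct a set on which the network must fail.* Put $\omega_i=w_i$ for $i\le n$ and $\omega_{n+1}=w_n$. Call a coordinate of $u\in[0,1]^{n+1}$ free if it lies strictly between 0 and 1. Let $Y$ consist of those $u$ which have at least one zero coordinate and for which the sum of the $\omega_i$ over the free coordinates is at most $\beta$. This is a union of closed faces of the cube. Define

$$\pi:[0,1]^{n+1}\to[1/6,5/6]^n,\qquad \pi(u)_i=\frac12+\frac{u_i-u_{n+1}}3.$$

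For $v\in\mathbb R^{n+1}$ with $|v|=1$, let $v^+$ be its positive part and $v^-=(-v)^+$. We claim that at least one of $v^+$ and $v^-$ lies in $Y$.

If all coordinates of $v$ are positive, or all are negative, one of the two is $0\in Y$. Otherwise both have a zero coordinate. Their sets of free coordinates are disjoint, and both omit an index $j$ with $|v_j|=1$. If neither point were in $Y$, the list $(\omega_i)_{i\ne j}$ could be split into two parts with sums greater than $\beta$. If $j\ne1$, replace $\omega_1$ by $\omega_j\ge\omega_1$. In either case we obtain such a splitting of $\omega_2,\dots,\omega_{n+1}$, contrary to the definition of $\beta$. This proves the claim.

Fix $z\in[-1/8,1/8]^n$. Apply the Borsuk–Ulam theorem on the sphere $|v|=1$ to

$$v\mapsto\big(G(z+\pi(v^+)),\ \mathrm{dist}(v^+,Y)\big)\in\mathbb R^{l+1}=\mathbb R^n.$$

We get a point $v$ such that $x=z+\pi(v^+)$ and $x'=z+\pi(v^-)$ have the same code, and $v^+$ and $v^-$ have the same distance from $Y$. By the claim, both $v^+$ and $v^-$ lie in $Y$.

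In particular both have a zero coordinate, so $\min_i v_i\le0\le\max_i v_i$. Since $|v|=1$, we have $\max_i v_i-\min_i v_i\ge1$. Hence $|v_i-v_{n+1}|\ge1/2$ for some $i\le n$, and $|x-x'|\ge1/6$. But $H(x)=H(x')$. Thus for every $z$ the set $z+\pi(Y)$ contains a point at which the error is at least $1/12$.

*Next we replace $Y$ by a finite set.* On each face contained in $Y$, let every coordinate $u_i$ which varies on that face range over the multiples of $1/\lceil100L^{\omega_i}\rceil$ in $[0,1]$. There are at most $102L^{\omega_i}$ such values. Each of the other coordinates is 0 or 1. Summing over the faces, the resulting set $Y_0$ satisfies

$$|Y_0|\le(102+2)^{n+1}L^\beta.$$

For each $u\in Y$ there is $u'\in Y_0$ with $|u_i-u_i'|\le L^{-\omega_i}/100$ for all $i$. Since $\omega_{n+1}\ge w_i$ for $i\le n$, this implies $\|\pi(u)-\pi(u')\|\le1/100$. By (5), the errors at $z+\pi(u)$ and $z+\pi(u')$ differ by at most $1/50$.

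As $1/12-1/50>1/20$, the set $z+\pi(Y_0)$ meets $B$ for every $z\in[-1/8,1/8]^n$. In other words, $|Y_0|$ translates of $B$ cover a cube of volume $4^{-n}$. Therefore

$$\mathrm{vol}(B)\ge4^{-n}104^{-(n+1)}L^{-\beta}\ge500^{-(l+2)}L^{-\beta}.\qquad\square$$

The two theorems determine the growth of the exponent for the usual data structures. By lists of nesting depth $\nu$ we mean the binary structures in which every path from the root goes to a left child fewer than $\nu$ times. Thus $\nu=1$ gives sequences and $\nu=2$ gives lists of lists.

**Corollary 5** *For every class with $\alpha_l<\infty$,*

$$\alpha_l\le\gamma_l\le\beta_l\le\alpha_{l+1}.$$

*For $l=1$ and $l=2$, $\gamma_l$ equals the least value of $w_{l+1}$ in the class. For fixed $m$ and $l\to\infty$ the exponents are as follows.*

| Class | $\gamma_l$ |
|---|---|
| all sequences | $\dfrac{l^2}{4m}+O(l)$ |
| all lists of nesting depth $\nu$ | $(1+o(1))\,\dfrac{\nu}{2\nu+2}\Big(\dfrac{\nu!}{m}\Big)^{1/\nu}\,l^{1+1/\nu}$ |
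| all trees with fan-out $k\ge2$ | $\dfrac12\,l\log_kl+O(l)$ |

*The table remains valid if only real valued functions are to be approximated.*

**Proof:** The inequalities follow from Theorem 3, Theorem 4 and (1). Definition 2 gives $\alpha_1(s)=\beta_1(s)=w_2$ and $\alpha_2(s)=\beta_2(s)=w_3$.

In each of the three classes, the structure containing all admissible positions up to a sufficiently large depth minimizes $w_1,\dots,w_{l+1}$ simultaneously. The number of admissible positions of depth less than $r$ is $r$, $(1+o(1))r^\nu/\nu!$ and $(k^r-1)/(k-1)$, respectively. Hence

$$w_i=1+\lceil i/m\rceil,\qquad w_i=(1+o(1))(\nu!\,i/m)^{1/\nu},\qquad w_i=\log_ki+O(1),$$

respectively. By (1), $\sigma/2\le\gamma_l\le(\sigma+w_{l+1})/2$, and summation gives the table.

For real valued functions only the upper bound on the exponent needs an argument. Let $n=l+1$. Choose disjoint closed intervals $A_1,\dots,A_n\subset[0,1]$ of length $1/(2n)$. Choose continuous functions $\varphi_i$ which equal 1 on $A_i$ and 0 on the other intervals. Put $f(\mathrm{nil})=0$ and

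$$f(a(t_1,\dots,t_k))=\sum_{i=1}^n\varphi_i(a_1)\,f_l(t_k)_i.$$

This function has fading memory. Consider the structure whose last subtree has the minimizing structure above and whose other subtrees are empty. It belongs to the same class.

Fix root labels $a^{(1)},\dots,a^{(n)}$ with $a^{(i)}_1\in A_i$, and fix all coefficients of $t_k$ except $x=f_l(t_k)$. Let $H_i(x)$ be the output of the network for the root label $a^{(i)}$. Its target value is $x_i$. The mapping $H$ factors through the code of $t_k$ and satisfies (5) with $w_i+1$ in place of $w_i$. The proof of Theorem 4 uses no other property of $H$. So $|H(x)-x|>1/20$ on a set of volume at least $500^{-(l+2)}L^{-\beta'}$, where

$$\beta'=(\sigma+w_{l+1}+l+1)/2.$$

At each point of this set the network fails for one of the $n$ root labels. Averaging over these labels and the fixed coefficients gives failure probability at least $(2n)^{-1}500^{-(l+2)}L^{-\beta'}$. Since $\beta'=\sigma/2+O(l)$, the table is unchanged. □

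For example, with scalar labels and the encoding dimension 2 used in [8], the optimal worst-case failure probability is exactly of order $L^{-4}$ on sequences and $L^{-3}$ on binary trees.

Theorem 4 also bounds the size of the networks in [8, Corollary 3], which have one hidden layer and restricted weights. With Lipschitz activations and $M$ hidden neurons their gain is $O(M)$. Approximating $f_l$ to accuracy $1/20$ with failure probability $\delta$ therefore requires $M=\Omega(\delta^{-1/\beta_l})$.

## 5. Conclusion

Between approximation in probability and approximation in the maximum norm lies a scale of polynomial failure rates, indexed by the encoding dimension. We have located the dimension needed for each exponent to within one neuron. Roughly two encoding neurons pay for one label coefficient whose rounding is still undecided. Such indecision becomes less likely by a factor $L$ at every level of the recursion. Further neurons are therefore increasingly valuable, most of all on structures which branch little. Using the current label as a rounding threshold keeps failures from accumulating, so the rates do not depend on the height.

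The exact value of $\gamma_l$ between $\alpha_l$ and $\beta_l$ remains open in general for $l\ge3$. We have also not optimized the constant or the network size in Theorem 3, both of which grow quickly with the required accuracy.
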